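\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\mathbf{d}_1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[The robust mean-field limit without monotonicity]{Many-insurer robust games with drift control:\\ the mean-field limit without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
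This paper shows that model uncertainty about competitors can replace monotonicity in the mean-field limit of a stochastic differential game. Each of $n$ insurers controls the drift of a surplus process at quadratic cost, under idiosyncratic and possibly common Brownian noise. Rewards are bounded and smooth and depend weakly on each competitor. Each insurer guards against distortions of the competitors' drifts, penalized by relative entropy per competitor. For every positive ambiguity aversion, every horizon and all large $n$, we prove that the influence of one insurer on another's equilibrium value is $O(1/n)$. For symmetric rewards, the closed-loop equilibrium values and strategies converge at an algebraic rate to a robust mean-field equilibrium. Its value is globally Lipschitz in the population distribution, it is unique in a class of Lipschitz semiconcave functions, and the population obeys a law of large numbers given the common noise. A herding example shows that the uniform gradient bounds can fail if the ambiguity aversion tends to zero with $n$.
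\end{abstract}
\maketitle

\section{\bf Introduction}

Games of relative performance are usually solved by finding a formula. \citet{LZ} compute constant equilibria of portfolio games with $n$ agents and with a continuum of agents, and the passage to the limit can be read off from their expressions. \citet{GLX} carry out this programme for ambiguity averse insurers with exponential utilities under stochastic volatility. Related recent models are those of \citet{HK} and \citet{DLW}. A central conclusion of \citet{GLX} is that their robust $n$-insurer game and their robust mean-field game are consistent. We ask whether such consistency holds when no formula is available, in particular when the rewards encourage herding.

Without model uncertainty, the general theory relies on monotonicity. \citet{CDLL} prove convergence of the Nash system, which describes closed-loop equilibria, under the monotonicity condition of \citet{LL}. They work with the limiting master equation and so avoid proving directly that one player's influence on another's value is $O(1/n)$. Direct estimates were later obtained by \citet{CR}, \citet{CJR} and \citet{JM}, for data that are monotone or nearly monotone relative to the horizon. For general data, Lipschitz solutions of the master equation are only guaranteed for a short time \citep{BLL}. Equilibria then converge along subsequences to weak mean-field equilibria, which may be random and need not be unique \citep{Lacker,LLF}. More is known in special models \citep{CDFP}. Uniqueness can also be restored by adding a suitable common noise; see \citet{Delarue} and, for finite state spaces, \citet{BCCD}.

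In robust mean-field games, model uncertainty has mostly appeared as an additional difficulty. \citet{TZB} give each agent an adversary who perturbs that agent's own state. \citet{HH} let an adversarial common drift move the mean field of a linear-quadratic game, and construct approximate equilibria under convexity conditions. \citet{DL} study nonlinear games with entropy penalties. They prove existence, prove uniqueness under a monotonicity condition, and construct approximate equilibria of finite games. Discrete-time models are treated by \citet{LNP} and \citet{LZZZ}.

Our starting point is a feature of the model of \citet{GLX}: each insurer doubts the idiosyncratic risks of \emph{all the other insurers}. Their $n$-insurer game charges the sum of the squared distortions, while their mean-field game (Definition 5.1 there) charges the population average. These distortions do not affect the equilibrium strategies in their exponential model. For general rewards the normalization is decisive. We charge the average in the finite game as well, so that an insurer regards a macroscopic error about the population as possible at finite cost.

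We consider drift control with quadratic cost in $\R^d$, with bounded smooth rewards that depend weakly on each competitor. The horizon and the ambiguity aversion $\psi>0$ are arbitrary, and common noise is allowed but not needed. Theorem \ref{thm:nash} gives the $O(1/n)$ influence bound for all large $n$, without monotonicity or symmetry. For symmetric rewards, Theorem \ref{thm:mfg} gives convergence of the whole sequence of values and strategies at an algebraic rate. The limit is the only robust mean-field equilibrium in a class of Lipschitz semiconcave functions. Theorem \ref{thm:lln} gives the law of large numbers. Proposition \ref{prop:herd} shows that the uniform gradient bounds fail in a herding game whenever $\psi=\psi_n\to0$, in particular when the sum is charged. To our knowledge, Theorems \ref{thm:nash} and \ref{thm:mfg} are the first results of this kind for diffusive Nash systems on arbitrary horizons with no sign, smallness or potential condition on the interaction. We do not treat control of volatility or unbounded utilities, so the explicit model of \citet{GLX} is not a special case.

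The mechanism is that an adversary who can steer the population prevents a value from jumping between nearby populations. Two obstacles stand between this observation and a proof. First, the competitors' strategies are derivatives of their values, so the coupling loses a derivative. Second, different insurers have different worst-case measures, whose relative entropies can be of order $n$, so energy estimates cannot be carried from one insurer to another. We move the lost derivative onto the worst-case density and control it by Fisher information. The resulting inequality is critical under parabolic scaling. It closes because the adversary spends little entropy in a short time. Testing against the optimal density is the nonlinear adjoint method of \citet{Evans}. The use of semiconcavity in stability estimates is in the spirit of \citet{LT}, and regularity from non-concentration of an optimal control appears in \citet{Card}.

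Section 2 sets out the model and Section 3 the robust $n$-insurer game. Section 4 states the uniform estimates and Section 5 the mean-field limit. Section 6 discusses herding, and Section 7 concludes. The proofs are given in the Appendices.

\section{\bf Financial model}

Fix $T>0$, $\sigma\ge0$ and $d\ge1$. There are $n=N+1$ insurers, each with $d$ lines of business. The surplus of insurer $k$ follows
\begin{equation}\label{eq:state}
\rd X^k_s=a^k_s\,\rd s+\rd W^k_s+\sigma\,\rd W^0_s,
\end{equation}
where $W^0,\dots,W^n$ are independent $d$-dimensional Brownian motions. The noise $W^0$ is the common risk and $W^k$ is the idiosyncratic risk. The control $a^k$ represents underwriting or loss-prevention effort and costs $\frac12|a^k|^2$ per unit time. Insurer $i$ receives a running reward $F^i(\bX_s)$ and a terminal reward $G^i(\bX_T)$, where $\bX=(X^1,\dots,X^n)$.

We write $\bx=(x_1,\dots,x_n)$, $D_k$ for the gradient in $x_k$, $D$ for the full gradient, and $|\cdot|$ for Euclidean and Frobenius norms. When an insurer $i$ is fixed, averages over its competitors are denoted by
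\[
\av{q}=\frac1N\sum_{k\ne i}q^k,\qquad \|q\|=\av{|q|^2}^{1/2},\qquad m^i_{\bx}=\frac1N\sum_{k\ne i}\delta_{x_k}.
\]
The set $\mathcal P_2$ of probability measures on $\R^d$ with finite second moment carries the $1$-Wasserstein distance $\dd$. We use two conditions.

\medskip\noindent\textbf{Condition (I).} The functions $F^i,G^i$ belong to $C_b^\infty((\R^d)^n)$. There is $C_0$, independent of $n$, such that for $g\in\{F^i,G^i\}$ and $j\ne i$,
\[
|g|+|D_ig|+|DD_ig|+N|D_jg|+\sqrt N\,|DD_jg|\le C_0 .
\]

\noindent\textbf{Condition (II).} There are bounded Lipschitz functions $F,G$ on $\R^d\times\mathcal P_2$ such that $F^i(\bx)=F(x_i,m^i_\bx)$ and $G^i(\bx)=G(x_i,m^i_\bx)$ for all $n$ and $i$.

\medskip
Both conditions hold for rewards $\Phi(x,\int\phi(x,y)\,m(\rd y))$ with arbitrary $\Phi,\phi\in C_b^\infty$, where $\phi$ may be vector-valued. Examples are smooth utilities of smoothly truncated relative wealth, smoothed ranks, and rewards for imitation of any strength.

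\section{\bf Robust $n$-insurer game}

Suppose that the competitors of insurer $i$ use bounded Borel feedbacks $\alpha^k(s,\bx)$. Insurer $i$ considers the models in which competitor $k$ has drift $\alpha^k+\vartheta^k$. Its own control $a$ and the distortions $\vartheta=(\vartheta^k)_{k\ne i}$ are bounded non-anticipative functionals of $(\bX,W^0)$, and the law of the state is given by Girsanov's theorem. For $\psi>0$ and $\bX_t=\bx$, set
\begin{equation}\label{eq:J}
J_i(a,\vartheta)=\E\Big[G^i(\bX_T)+\int_t^T\Big(F^i(\bX_s)-\frac12|a_s|^2+\frac1{2\psi}\|\vartheta_s\|^2\Big)\rd s\Big].
\end{equation}
The penalty is the relative entropy of the distorted model, divided by $\psi N$.

\begin{definition}
The feedbacks $(\alpha^1,\dots,\alpha^n)$ form a \emph{robust equilibrium} if, for every $i$ and $(t,\bx)$, the control $\alpha^i$ maximizes $a\mapsto\inf_\vartheta J_i(a,\vartheta)$.
\end{definition}

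Let $\cA=\frac12\sum_k\Delta_k+\frac{\sigma^2}2\sum_{k,l}D_k\cdot D_l$. The Hamilton--Jacobi--Bellman--Isaacs equation of insurer $i$ is
\begin{equation}\label{eq:hjbi}
\partial_tv+\cA v+\frac12|D_iv|^2+\sum_{k\ne i}\alpha^k\cdot D_kv-\frac{\psi N}2\sum_{k\ne i}|D_kv|^2+F^i=0,\qquad v(T)=G^i.
\end{equation}
A function is called \emph{smooth} if it and its time derivative have bounded continuous spatial derivatives of all orders, including order zero. Let $v$ be a smooth solution and put $p^k=ND_kv$ for $k\neq i$. If $X^i$ has a bounded drift $a$ and the competitors have bounded drifts $\beta^k$, It\^o's formula and completion of squares give
\begin{equation}\label{eq:id}
\begin{split}
v(t,\bx)=\E\Big[v(s,\bX_s)&+\int_t^s\Big(F^i-\frac12|a|^2+\frac1{2\psi}\|\beta-\alpha\|^2\Big)\rd r\\
&+\int_t^s\Big(\frac12|a-D_iv|^2-\frac1{2\psi}\|\beta-\alpha+\psi p\|^2\Big)\rd r\Big].
\end{split}
\end{equation}
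Thus $a=D_iv$ and $\vartheta^k=-\psi p^k$ form a saddle point of \eqref{eq:J}, with value $v$. We call the corresponding state process the \emph{worst-case process} of $v$.

\section{\bf Robust $n$-insurer equilibrium}

The \emph{Nash system} requires that each $u^i$ solve \eqref{eq:hjbi} with $\alpha^k=D_ku^k$. For $\psi=0$ it is the classical Nash system with quadratic Hamiltonian.

\begin{theorem}\label{thm:nash}
Let $\psi>0$ and assume Condition (I). There are $n_0$ and $C$, depending only on $(d,T,\sigma,\psi,C_0)$, such that for $n\ge n_0$ the Nash system has a unique smooth solution on $[0,T]$. It satisfies
\begin{equation}\label{eq:main}
|u^i|+|D_iu^i|\le C,\qquad D_i^2u^i\le C\,\mathrm{Id},\qquad |D_ju^i|\le\frac CN\quad(j\ne i).
\end{equation}
The feedbacks $D_iu^i$ form a robust equilibrium with values $u^i$. The worst-case distortions of insurer $i$ are $\vartheta^k=-\psi ND_ku^i$.
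\end{theorem}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

The last bound in \eqref{eq:main} holds at every time and every configuration. Hence no single insurer is ever pivotal for another insurer's value, however strong the incentive to herd.

\section{\bf Robust mean-field game}

A \emph{feedback} is now a bounded Borel map $[0,T]\times\R^d\times\mathcal P_2\to\R^d$. Let the representative insurer use $a$ and the population use $\alpha$. A \emph{scenario} at $(t,x,m)$ consists of the following objects.

A filtered probability space carries independent Brownian motions $W^0,W^1$. A second filtered space, with expectation $\tilde\E$, carries a Brownian motion $\tilde W$ and an initial value $Y_t$ of law $m$. A bounded progressive process $\beta$ on the product space defines
\begin{equation}\label{eq:crowd}
\rd Y_s=\beta_s\,\rd s+\rd\tilde W_s+\sigma\,\rd W^0_s,\qquad m_s=\tilde\E[\delta_{Y_s}].
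\end{equation}
Finally, $X$ is an adapted solution, on the first space, of
\[
\rd X_s=a(s,X_s,m_s)\,\rd s+\rd W^1_s+\sigma\,\rd W^0_s,\qquad X_t=x.
\]
Taking the infimum over scenarios, define
\[
J(a,\alpha)(t,x,m)=\inf\E\Big[G(X_T,m_T)+\int_t^T\Big(F(X_s,m_s)-\frac12|a|^2+\frac1{2\psi}\tilde\E|\beta_s-\alpha(s,Y_s,m_s)|^2\Big)\rd s\Big].
\]

Let $\cK^0_M$ be the set of functions $V(t,x,m)$, differentiable in $x$, with $|V|\le M$ and
\begin{align*}
|V(t,x,m)-V(t',x',m')|&\le M\big(|t-t'|^{1/2}+|x-x'|+\dd(m,m')\big),\\
|D_xV(t,x,m)-D_xV(t,x',m)|&\le M|x-x'|^{1/2}.
\end{align*}
Let $\cK_M$ be the subset on which $D_x^2V\le M\,\mathrm{Id}$ in the sense of distributions, and let $\cK=\bigcup_M\cK_M$.

\begin{definition}\label{def:mfe}
A function $U\in\cK$ is a \emph{robust mean-field equilibrium} if
\[
U=J(D_xU,D_xU)\ge J(a,D_xU)\quad\text{for every feedback }a,\text{ at every }(t,x,m).
\]
\end{definition}

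This is the control formulation of the master equation
\[
\partial_tU+\mathcal MU+\frac12|D_xU|^2+\int\Big(D_mU(t,x,m,y)\cdot D_xU(t,y,m)-\frac\psi2|D_mU(t,x,m,y)|^2\Big)m(\rd y)+F=0,
\]
with $U(T)=G$, where $\mathcal M$ is the usual linear operator generated by the noises. We use the equation only in the sense of Definition \ref{def:mfe} and do not claim differentiability in $m$. Put
\[
R(x,m)=\Big(1+|x|^2+\int|y|^2m(\rd y)\Big)^{1/2},\qquad\gamma=\frac1{24(d+2)}.
\]

\begin{theorem}\label{thm:mfg}
Let $\psi>0$ and assume Conditions (I) and (II). There is exactly one robust mean-field equilibrium $U$ in $\cK$. There is $C$ such that, for all $n\ge n_0$, $i$, $t$ and $\bx$,
\begin{align*}
|u^i(t,\bx)-U(t,x_i,m^i_\bx)|&\le CN^{-\gamma}R(x_i,m^i_\bx),\\
|D_iu^i(t,\bx)-D_xU(t,x_i,m^i_\bx)|&\le CN^{-\gamma/3}R(x_i,m^i_\bx).
\end{align*}
\end{theorem}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

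We next describe the equilibrium population under the reference model \eqref{eq:state}. Given the path of $W^0$, let $\tilde U(s,x,\mu)=U(s,x+\sigma W^0_s,\mu*\delta_{\sigma W^0_s})$ and consider
\begin{equation}\label{eq:fp}
\partial_s\mu_s=\tfrac12\Delta\mu_s-\operatorname{div}\big(\mu_sD_x\tilde U(s,\cdot,\mu_s)\big),\qquad\mu_0=m_0.
\end{equation}

\begin{theorem}\label{thm:lln}
Under the assumptions of Theorem \ref{thm:mfg}, let the insurers play $D_iu^i$ from deterministic states whose empirical measures have bounded second moments and converge to $m_0$ in $\dd$. For almost every path of $W^0$, equation \eqref{eq:fp} has a unique weak solution in $C([0,T];\mathcal P_2)$, and
\[
\sup_{s\le T}\dd\Big(\frac1n\sum_{k=1}^n\delta_{X^k_s},\ \mu_s*\delta_{\sigma W^0_s}\Big)\longrightarrow0\quad\text{in probability}.
\]
In particular, the limit is deterministic when $\sigma=0$.
\end{theorem}
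\begin{proof}See Appendix \ref{app:C}.\end{proof}

\section{\bf The herd effect and the size of the penalty}

\citet{GLX} observe numerically that competing insurers imitate each other. The following game rewards imitation directly:
\begin{equation}\label{eq:herd}
d=1,\quad\sigma=0,\quad F=0,\quad G(x,m)=\theta g(x)\int g\,\rd m,\quad g=\tanh,\quad\theta=\frac1{\E[g(W^1_T)^2]}.
\end{equation}
It satisfies Conditions (I) and (II), so the preceding theorems apply for every fixed $\psi>0$.

\begin{proposition}\label{prop:herd}
Consider \eqref{eq:herd} with $\psi=\psi_n\ge0$ and $\psi_n\to0$. There is no sequence $n\to\infty$ along which the Nash system has smooth solutions on $[0,T]$ with $|D_iu^i|+N|D_ju^i|$, $j\ne i$, uniformly bounded.
\end{proposition}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

The choice $\psi_n=0$ is the game without ambiguity, and $\psi_n=\psi/N$ charges the total entropy. Entropy per competitor is therefore, in order of magnitude, the heaviest entropy penalty for which \eqref{eq:main} holds for all data.

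\section{\bf Conclusion}

In drift-control games with quadratic costs and bounded smooth mean-field rewards, any fixed ambiguity aversion per competitor yields uniform estimates for the Nash system and a single mean-field limit, on every horizon and without monotonicity. The constants depend on $\psi$, and we have not tried to optimize $\gamma$. The proof uses the quadratic cost, which makes each strategy a gradient, and it uses constant volatility. General costs, control of volatility through reinsurance and investment, and the limit of $U$ as $\psi\downarrow0$ are left open.

\appendix
\section{\bf Proof of Theorem \ref{thm:nash}}\label{app:A}

Constants never depend on $n$. Let $v$ be a smooth solution of \eqref{eq:hjbi} with smooth $\alpha^k$. Start its worst-case process at $(t,\bx)$, and let $\rho_r$ be its density at time $r>t$, which is smooth and positive. With all functions evaluated at $(r,\bX_r)$, put
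\[
\ell^k=D_k\log\rho_r,\qquad\zeta^k=\operatorname{div}_kp^k+p^k\cdot\ell^k,\qquad H(r)=\E\av{|Dp^k|^2},\qquad I(r)=\E\av{|\ell^k|^2}.
\]
Integration by parts gives
\begin{equation}\label{eq:ibp}
\E[p^k\cdot D_k\phi]=-\E[\phi\,\zeta^k].
\end{equation}
We call $v$ \emph{$M$-regular} if $|\alpha^k|,|D_iv|,|p^k|\le M$ and, from every starting point,
\begin{equation}\label{eq:reg}
\int_t^s\big(\sqrt{H(r)}+\sqrt{I(r)}\big)\rd r\le M\sqrt{s-t}\qquad(t\le s\le T).
\end{equation}

\begin{lemma}\label{lem:fisher}
Let $n\ge1$. Let $\bX$ solve \eqref{eq:state} from $(t,\bx)$ with a smooth feedback drift $b=(b^1,\dots,b^n)$ such that $\E\int_t^T|b|^2\rd r\le Mn$. Then its density satisfies
\[
\int_t^s\big(\E|D\log\rho_r|^2\big)^{1/2}\rd r\le C(d,M)\sqrt{n(s-t)}.
\]
\end{lemma}
\begin{proof}
Let $\Sigma\ge\mathrm{Id}$ be the covariance of the noise per unit time, and let $h(r)=\int\rho_r\log\rho_r$. The Fokker--Planck equation and Young's inequality give
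\[
h'(r)\le-\tfrac14\E|D\log\rho_r|^2+\E|b|^2 .
\]
The relative entropy of $\rho_r$ with respect to the Gaussian law $\mathcal N(\bx,(r-t)\Sigma)$ equals
\[
h(r)+\frac{nd}2\log(r-t)+c+\frac{\E|\Sigma^{-1/2}(\bX_r-\bx)|^2}{2(r-t)},
\]
where $c$ does not depend on $r$. It lies in $[0,Mn/2]$ by Girsanov's theorem, and the last term lies in $[0,(M+d)n]$. Hence $h(t+\varepsilon)-h(t+2\varepsilon)\le Cn$, and so $\int_{t+\varepsilon}^{t+2\varepsilon}\E|D\log\rho_r|^2\rd r\le Cn$. Apply the Cauchy--Schwarz inequality and sum over $\varepsilon=2^{-l}(s-t)$, $l\ge1$.
\end{proof}

The main estimate allows some insurers to use prescribed strategies, which will be needed for uniqueness. Write $p^{kj}=ND_ju^k$ for $j\ne k$.

\begin{proposition}\label{prop:key}
Let $u^1,\dots,u^n$ be smooth on $[t_0,T]$ and let $\mathcal I\subset\{1,\dots,n\}$. Suppose that $u^i$ solves \eqref{eq:hjbi} with $\alpha^k=D_ku^k$ for each $i\in\mathcal I$. Suppose also that
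\begin{enumerate}
\item $|D_ku^k|\le S$ for all $k$;
\item $D_k^2u^k\le S\,\mathrm{Id}$ whenever $k$ is a competitor of some $i\in\mathcal I$;
\item $|p^{kj}|\le S$ for $k\notin\mathcal I$ and $j\ne k$.
\end{enumerate}
Then each $u^i$, $i\in\mathcal I$, is $M$-regular on $[t_0,T]$, where $M$ depends only on $S$ and $(d,T,\sigma,\psi,C_0)$.
\end{proposition}
\begin{proof}
Here $C$ may depend on $S$. Fix $i\in\mathcal I$. Let $\bX$ be the worst-case process of $u^i$ from $(t,\bx)$, let $\cL^i$ be its generator, and put $\vartheta^k_r=-\psi p^{ik}(r,\bX_r)$. The maximum principle gives $|u^i|\le C_0(1+T)$. Then \eqref{eq:id} and Lemma \ref{lem:fisher} give, in turn,
\begin{equation}\label{eq:energy}
\E\int_t^T\|\vartheta\|^2\rd r\le C,\qquad\int_t^s\sqrt I\,\rd r\le C\sqrt{s-t}.
\end{equation}

\emph{Step 1: little entropy is spent in a short time.} We claim that
\begin{equation}\label{eq:small}
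\E\int_t^{t+\tau}\|\vartheta\|^2\rd r\le C\tau^{1/4}\qquad(\tau\le1,\ t+\tau\le T).
\end{equation}
We compare with an adversary who spreads the same displacement over a longer time. Let $h=\sqrt\tau$, $s=(t+\tau+h)\wedge T$ and $\Theta^k=\int_t^{t+\tau}\vartheta^k\rd r$. By \eqref{eq:energy}, $\E\|\Theta\|^2\le C\tau$. Set $\vartheta'=0$ on $[t,t+\tau]$ and $\vartheta'=\vartheta+\Theta/h$ on $(t+\tau,s]$. Define
\[
X'^i=X^i,\qquad X'^k_r=X^k_r+\int_t^r(\vartheta'^k-\vartheta^k)\quad(k\ne i).
\]
If $s<T$, then $\bX'_s=\bX_s$. If $s=T$, then $|G^i(\bX'_T)-G^i(\bX_T)|\le C_0\|\Theta\|$. In both cases $\E|u^i(s,\bX'_s)-u^i(s,\bX_s)|\le Ch$.

The competitors in $\bX'$ have drifts $\beta'=\alpha(\bX)+\vartheta'$, so $\|\beta'-\alpha(\bX')\|\le\|\vartheta'\|+2S$. Apply \eqref{eq:id} to $\bX$ and to $\bX'$, dropping the last square for $\bX'$. The terms involving $F^i$, $a$ and $D_iu^i$ are bounded, and $s-t\le2h$. With $A=\E\int_{t+\tau}^s\|\vartheta\|^2\rd r\le C$, we obtain
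\[
\E\int_t^{t+\tau}\|\vartheta\|^2\rd r+A\le\E\int_t^s(\|\vartheta'\|+2S)^2\rd r+Ch\le\big(\sqrt A+C\sqrt{\tau/h}+C\sqrt h\big)^2+Ch.
\]
This proves \eqref{eq:small}.

\emph{Step 2: the mean-square influence.} Differentiating \eqref{eq:hjbi} in $x_j$, $j\ne i$, gives
\[
(\partial_t+\cL^i)p^{ij}+(D_j^2u^j)p^{ij}+\frac1N\sum_{k\ne i,j}(p^{ik}\cdot D_k)p^{kj}+ND_jF^i=0.
\]
Apply It\^o's formula to $|p^{ij}|^2$. Use assumption (2) on the second term, and use \eqref{eq:ibp} to remove the derivative from $p^{kj}$ in the third. This yields
\begin{equation}\label{eq:one}
\begin{split}
|p^{ij}(t,\bx)|^2+\E\int_t^s|Dp^{ij}|^2\rd r&\le\E|p^{ij}(s,\bX_s)|^2+C\,\E\int_t^s(1+|p^{ij}|^2)\rd r\\
&\quad+\frac2N\sum_{k\ne i,j}\E\int_t^s|p^{kj}|\big(|p^{ij}||\zeta^k|+|p^{ik}||Dp^{ij}|\big)\rd r .
\end{split}
\end{equation}
Write $\|p^{k\cdot}\|^2=\frac1N\sum_{j\ne k}|p^{kj}|^2$, and let $L=1+\max_k\sup\|p^{k\cdot}\|$, the supremum being over $[t_0,T]\times(\R^d)^n$. Average \eqref{eq:one} over $j$ and use the Cauchy--Schwarz inequality in $j$. The last line is then at most $2L^2\int_t^s(\E\av{|\zeta|}+\sqrt H)\rd r$. Moreover,
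\begin{equation}\label{eq:zeta}
\E\av{|\zeta|}\le\sqrt{dH}+L\sqrt I .
\end{equation}
Young's inequality and \eqref{eq:energy} now give
\begin{equation}\label{eq:avg}
\|p^{i\cdot}(t,\bx)\|^2+\frac12\int_t^sH\,\rd r\le\E\|p^{i\cdot}(s,\bX_s)\|^2+C\big(L^4(s-t)+L^3\sqrt{s-t}\big).
\end{equation}
Let $\tau=cL^{-2}$, with $c\le1$ so small that the last term is at most $L^2/4$ for $s-t\le\tau$. If $t+\tau\le T$, average \eqref{eq:avg} over $s\in[t,t+\tau]$ and use \eqref{eq:small}. This bounds the first term on the right by $C\tau^{-3/4}$. If $t+\tau>T$, take $s=T$ and use Condition (I). Taking suprema and using assumption (3),
\[
(L-1)^2\le C+CL^{3/2}+L^2/4 .
\]
Hence $L\le C$. Now \eqref{eq:avg} with $s=T$ gives $\int_t^TH\,\rd r\le C$, and \eqref{eq:reg} follows.

\emph{Step 3: the individual influence.} Let $P(r)=1+\max_{k\ne j}\sup_\bx|p^{kj}(r,\bx)|$, and let $\bar P$ be its supremum on an interval $[s-\tau,s]$. The last product in \eqref{eq:one} contributes at most
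\[
2\bar PL|Dp^{ij}|\le|Dp^{ij}|^2+\bar P^2L^2
\]
to the integrand. By \eqref{eq:zeta} and \eqref{eq:reg}, we get $(\bar P-1)^2\le S^2+P(s)^2+C\sqrt\tau\,\bar P^2$. For a small fixed $\tau$ this gives $\bar P\le CP(s)$. Iterate from $P(T)\le C$.
\end{proof}

It remains to verify assumptions (1) and (2) for the Nash system. A crude bound on mixed derivatives suffices.

\begin{lemma}\label{lem:own}
There is $S_0$, depending only on $(d,T,\sigma,\psi,C_0)$, with the following property. Let a smooth solution of the Nash system on $[t_0,T]$ satisfy
\begin{equation}\label{eq:boot}
|D_iu^i|\le K,\qquad D_i^2u^i\le K\,\mathrm{Id},\qquad|p^{ij}|\le K\qquad(i\ne j).
\end{equation}
If $n\ge n_0(K)$, then $|D_iu^i|\le S_0$ and $D_i^2u^i\le S_0\,\mathrm{Id}$ on $[t_0,T]$.
\end{lemma}
\begin{proof}
Here $C$ does not depend on $K$, while $C_K$ may. Fix $j$ and a unit vector $e\in\R^d$. Let $\partial=e\cdot D_j$ and $w^i=\partial u^i$. For every $i$,
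\begin{equation}\label{eq:lin}
(\partial_t+\cL^i)w^i+\frac1N\sum_{k\ne i}p^{ik}\cdot D_kw^k+\partial F^i=0.
\end{equation}
Put $\tilde w^j=w^j$ and $\tilde w^i=Nw^i$ for $i\ne j$. Then $|\tilde w^i|\le K$. Let $B=\max_i\sup|D\tilde w^i|$. The drift of $\cL^i$ has norm at most $C_K\sqrt N$, so \eqref{eq:lin} gives
\[
|(\partial_t+\cA)\tilde w^i|\le C_K\sqrt N\,B+C_0 .
\]
Also $|D\tilde w^i(T)|\le C_0\sqrt N$. The Gaussian bound $|De^{r\cA}f|\le r^{-1/2}\sup|f|$ holds in every dimension. Duhamel's formula on $[t,(t+\tau)\wedge T]$ therefore yields
\[
B\le K\tau^{-1/2}+C_0\sqrt N+2\sqrt\tau\,(C_K\sqrt N\,B+C_0).
\]
Taking $\tau=c_K/N$ with $c_K$ small gives $B\le C_K\sqrt N$. In particular,
\begin{equation}\label{eq:crude}
|Dw^k|\le C_KN^{-1/2}\qquad(k\ne j).
\end{equation}

For $i=j$ and $n\ge n_0(K)$, the last two terms of \eqref{eq:lin} are thus bounded by $C_0+1$. Along the worst-case process of $u^j$, It\^o's formula for $w^j$ and $|w^j|^2$ gives
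\begin{equation}\label{eq:own}
|w^j|\le C,\qquad\E\int_t^T|Dw^j|^2\rd r\le C.
\end{equation}
Let $z^k=\partial^2u^k$. Differentiating \eqref{eq:lin} once more gives
\[
(\partial_t+\cL^j)z^j+|D_jw^j|^2+\sum_{k\ne j}\big(2D_kw^k\cdot D_kw^j-\psi N|D_kw^j|^2\big)+\frac1N\sum_{k\ne j}p^{jk}\cdot D_kz^k+\partial^2F^j=0.
\]
The first sum is at most $\frac1{\psi N}\sum_{k\ne j}|D_kw^k|^2\le C_K/N$. For the second, \eqref{eq:crude} gives $|z^k|\le C_KN^{-1/2}$, and Proposition \ref{prop:key} with $S=K$ gives $\int_t^T\E\av{|\zeta|}\rd r\le C_K$. By \eqref{eq:ibp}, its expected time integral is at most $C_KN^{-1/2}$. Together with \eqref{eq:own}, this gives $z^j(t,\bx)\le C+C_KN^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nash}]
The Nash system is semilinear and uniformly parabolic. It has a unique maximal smooth solution backward from $T$, which continues as long as its gradient stays bounded. Let $M_0$ be the constant of Proposition \ref{prop:key} for $S=S_0$. Set $K=2\max(C_0,S_0,M_0)$ and take $n\ge n_0(K)$.

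At time $T$, \eqref{eq:boot} holds with $K/2$. If it holds with $K$ on $[t_0,T]$, then Lemma \ref{lem:own} and Proposition \ref{prop:key}, with $\mathcal I=\{1,\dots,n\}$, show that it holds there with $K/2$. By continuity it holds on the whole interval of existence, which is therefore $[0,T]$. This proves \eqref{eq:main} and shows that each $u^i$ is $M_0$-regular. The equilibrium property follows from \eqref{eq:id}.
\end{proof}

\section{\bf Proof of Theorem \ref{thm:mfg}}\label{app:B}

In this appendix $i=1$ in \eqref{eq:hjbi}, and constants may depend on $M$, $F$ and $G$. Put $\kappa=12\gamma=1/(2d+4)$. We use two elementary facts.

First, suppose that $|f|\le M$ on a unit ball and that $Df$ is $\frac12$-H\"older there with constant $M$. Taylor's formula gives, at the centre,
\begin{equation}\label{eq:interp}
|Df|\le C(\sup|f|)^{1/3}.
\end{equation}
Thus for $V\in\cK^0_M$, the bounded function $D_xV$ is $\frac13$-H\"older for the distance $|t-t'|^{1/2}+|x-x'|+\dd(m,m')$.

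Second, if $\xi_1,\dots,\xi_N$ are independent with average law $\bar m$, then
\begin{equation}\label{eq:emp}
\E\,\dd\Big(\frac1N\sum_k\delta_{\xi_k},\bar m\Big)\le CN^{-\kappa}\Big(\int|y|^2\rd\bar m\Big)^{1/2}.
\end{equation}
To see this, scale the second moment to one. Send points outside $[-r,r]^d$ to the origin and round the others to a grid of mesh $1/r$. This costs $C/r$. There are at most $Cr^{2d}$ grid points, so the expected total variation between the rounded measures is at most $Cr^dN^{-1/2}$. Multiply by the diameter and take $r=N^\kappa$.

\begin{lemma}\label{lem:lift}
Let $v$ be a smooth solution of \eqref{eq:hjbi}, symmetric in $x_2,\dots,x_n$, with $|\alpha^k|,|D_1v|,|p^k|\le M$. Define $\hat v(t,x,m)=\int v(t,x,\mathbf y)\,m^{\otimes N}(\rd\mathbf y)$. Then $\hat v\in\cK^0_C$, and $\hat v\in\cK_C$ if $D_1^2v\le M\,\mathrm{Id}$. With $m=m^1_\bx$,
\[
|v(t,\bx)-\hat v(t,x_1,m)|+|D_1v(t,\bx)-D_x\hat v(t,x_1,m)|\le CN^{-\kappa/3}R(x_1,m).
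\]
\end{lemma}
\begin{proof}
The gradient bounds give Lipschitz continuity in $(x,m)$ by coupling. The equation gives $|(\partial_t+\cA)v|\le C$. By Duhamel's formula and the gradient bounds, $v$ is $\frac12$-H\"older in time. The $\frac12$-H\"older seminorm of $D_1e^{r\cA}f$ in $x_1$ is at most $Cr^{-3/4}\sup|f|$, which is integrable in $r$. This gives the H\"older bound on $D_1v$. The last estimate follows from \eqref{eq:emp}, symmetry and an optimal matching of points, and then \eqref{eq:interp}.
\end{proof}

A \emph{crowd of size $N$} on $[t,s]$ is a family of $N$ processes of the form \eqref{eq:state}, with deterministic initial values and progressive drifts $\beta^k$. Its empirical measure is denoted by $m_r$. A crowd of size $\infty$ is a process \eqref{eq:crowd}, and then $\av\cdot$ means $\tilde\E$. For either kind, put
\[
\mathcal C_V(Y)=\E\int_t^s\av{|\beta_r-D_xV(r,Y_r,m_r)|^2}\rd r .
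\]

\begin{lemma}\label{lem:transfer}
Let $N,N'\le\infty$ with $N_*=N\wedge N'<\infty$. Let $Y$ be a crowd of size $N$ with $|\beta|\le M$. Let $m'\in\mathcal P_2$, and assume that it is an empirical measure of $N'$ points if $N'<\infty$. Suppose that $R\ge1$, that $m_t$ and $m'$ have second moments at most $R^2$, and that $\dd(m_t,m')\le RN_*^{-\kappa}$.

Then there is a crowd $Y'$ of size $N'$ starting from $m'$, with the same $W^0$ and with $|\beta'|\le M$, such that for $V\in\cK^0_M$,
\[
\sup_r\E\,\dd(m_r,m'_r)\le CRN_*^{-3\gamma},\qquad\mathcal C_V(Y')\le\mathcal C_V(Y)+CRN_*^{-\gamma}.
\]
It is constructed pathwise and without anticipation from $(Y,\beta,W^0)$ and new independent noise.
\end{lemma}
\begin{proof}
Let $h=N_*^{-\kappa/2}$ and $t_j=t+jh$. Put $b_0=0$ and $b_j=h^{-1}\int_{t_{j-1}}^{t_j}\beta\,\rd r$. Let $\bar Y$ have the same initial values and noises as $Y$, and drift $b_j$ on $[t_j,t_{j+1})$. Then $|\bar Y-Y|\le3Mh$. Denote its distribution by $\bar m_r$.

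Suppose that $Y'$ is constructed up to $t_j$. Choose measurably a law $\pi_j$ of triples $(y',y,b)$ such that $(y',y)$ is an optimal coupling of $m'_{t_j}$ and $\bar m_{t_j}$, and $(y,b)$ has the distribution of $(\bar Y_{t_j},b_j)$ across the crowd. Each member of $Y'$ independently draws $(y,b)$ from $\pi_j$ given its position $y'$, and uses the drift $b$ until $t_{j+1}$. When $N'=\infty$, the draw is made on the second probability space.

Condition on the information just before the draws and on the increment of $W^0$. The average laws of the two crowds at $t_{j+1}$ are those of $y+hb+\eta$ and $y'+hb+\eta$, with the same independent Gaussian $\eta$. Their distance is at most $\dd(\bar m_{t_j},m'_{t_j})$. Within each finite crowd the members are conditionally independent. By \eqref{eq:emp}, the expected distance between the crowds grows by at most $CRN_*^{-\kappa}$ per step. It is therefore at most $CRh$ at grid times and $CR\sqrt h$ at all times. This is the first estimate.

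By the H\"older continuity of $D_xV$, the cost of $Y'$ on $[t_j,t_{j+1}]$ is
\[
h\,\E\int|b-D_xV(t_j,y,\bar m_{t_j})|^2\rd\pi_j+O(Rh^{7/6}).
\]
For $j\ge1$, Jensen's inequality bounds this by the cost of $Y$ on $[t_{j-1},t_j]$ plus $O(Rh^{7/6})$. The first interval and the last incomplete one cost $O(h)$. Sum over $j$ and note that $h^{1/6}=N_*^{-\gamma}$.
\end{proof}

We say that a solution $v$ of \eqref{eq:hjbi} \emph{approximates $(V,\bar V)$ with accuracy $\varepsilon$} if, for all $(t,\bx)$ and with $m=m^1_\bx$,
\[
|v(t,\bx)-V(t,x_1,m)|+\av{|\alpha^k(t,\bx)-D_x\bar V(t,x_k,m)|}\le\varepsilon R(x_1,m).
\]

\begin{lemma}[Comparison]\label{lem:comp}
Let $V,V'\in\cK_M$. Let $v,v'$ be $M$-regular solutions with $N$ and $N'$ competitors, which approximate $(V,V)$ and $(V',V')$ with accuracy $\varepsilon$. Then $|V-V'|\le C(\varepsilon+N_*^{-\gamma})R$.
\end{lemma}
\begin{proof}
Put $e=\varepsilon+N_*^{-\gamma}$, $w=V'-V$ and $\delta(r)=\sup_{x,m}|w(r,x,m)|/R(x,m)$. Let $\bar\delta$ be the supremum of $\delta$ on an interval $[s-\tau,s]$. Fix $t$ in this interval and a point $(x,m)$, and write $R=R(x,m)$.

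By \eqref{eq:emp} and Markov's inequality, there are configurations $\bx,\bx'$ with first coordinate $x$ whose competitors' empirical measures are within $CRN_*^{-\kappa}$ of $m$ and have second moments at most $CR^2$. The same choice at time $T$, together with Condition (II), shows that $\delta(T)\le Ce$.

Let $\bX$ be the worst-case process of $v$ from $(t,\bx)$. Form $\bX'$, starting from $\bx'$, by keeping $X^1$ and applying Lemma \ref{lem:transfer} to the competitors. Put
\[
\Gamma_r=v'(r,\bX'_r)-v(r,\bX_r),\qquad Z_r=D_1v'(r,\bX'_r)-D_1v(r,\bX_r).
\]
Since $V'$ is bounded and Lipschitz,
\begin{equation}\label{eq:Gamma}
(\E\Gamma_r^2)^{1/2}\le CR(\delta(r)+e),\qquad w(t,x,m)\le\Gamma_t+CRe.
\end{equation}
Apply \eqref{eq:id} to $v$ along $\bX$ and to $v'$ along $\bX'$, dropping the last square for $v'$. With $\beta^k=\alpha^k-\psi p^k$, Lemma \ref{lem:transfer} gives
\[
\Gamma_t\le\E\Gamma_s+\E\int_t^s\Big(\frac12|Z|^2+\frac1{2\psi}\av{|\beta^k-D_xV'(r,X^k,m^1_{\bX})|^2-|\psi p^k|^2}\Big)\rd r+CRe.
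\]
Let $w^k(r,\bx)=w(r,x_k,m^k_\bx)$, so that $D_kw^k=D_xw(r,x_k,m^k_\bx)$. Since $\dd(m^1_\bx,m^k_\bx)\le|x_1-x_k|/N$, we may replace $\beta^k-D_xV'$ by $-\psi p^k-D_kw^k$ at a total cost $CRe$. Hence
\begin{equation}\label{eq:three}
\Gamma_t\le\E\Gamma_s+\E\int_t^s\Big(\frac12|Z|^2+\av{p^k\cdot D_kw^k}+\frac1{2\psi}\av{|D_kw^k|^2}\Big)\rd r+CRe .
\end{equation}
We estimate the three terms in the integral.

The drift and the diffusion coefficient of $\Gamma$ are bounded by $C$, and $Z$ is the coefficient of $\rd W^1$. In particular $\E(\Gamma_s-\Gamma_t)^2\le C\tau$. It\^o's formula for $(\Gamma-\Gamma_t)^2$ and \eqref{eq:Gamma} give
\[
\E\int_t^s|Z|^2\rd r\le\E(\Gamma_s-\Gamma_t)^2+C\,\E\int_t^s|\Gamma_r-\Gamma_t|\rd r\le C\sqrt\tau\,R(\bar\delta+e).
\]

Let $R^k=R(x_k,m^k_\bx)$. Then $|w^k|\le\bar\delta R^k$, $|D_kR^k|\le1$ and $\E\av{(R^k)^2}\le CR^2$. By \eqref{eq:ibp},
\[
\E\av{p^k\cdot D_kw^k}\le C\bar\delta R(\sqrt H+\sqrt I).
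\]

For the third term, let $f^k=(V+V')(r,x_k,m^k_\bx)$. Semiconcavity of both $V$ and $V'$ implies $|\Delta_kw^k|\le C-\Delta_kf^k$ as measures. Integrating by parts twice, after a mollification in $x_k$ which is then removed,
\[
\E|D_kw^k|^2\le\bar\delta\,\E\big[R^k(C-\Delta_kf^k+C|\ell^k|)\big]\le C\bar\delta\,\E\big[R^k(1+|\ell^k|)\big].
\]
Thus $\E\av{|D_kw^k|^2}\le C\bar\delta R(1+\sqrt I)$.

Combining these bounds with \eqref{eq:reg}, \eqref{eq:Gamma} and \eqref{eq:three} gives
\[
w(t,x,m)\le CR\big(\delta(s)+\sqrt\tau\,\bar\delta+e\big).
\]
Exchanging $v$ and $v'$ gives the same bound for $-w$. For a small fixed $\tau$ we obtain $\bar\delta\le C(\delta(s)+e)$. Iterate backward from $T$.
\end{proof}

\begin{lemma}[Verification]\label{lem:verify}
Let $V,\bar V\in\cK^0_M$. Along a sequence $N\to\infty$, let $v_N$ satisfy the hypotheses of Lemma \ref{lem:lift} and approximate $(V,\bar V)$ with accuracy tending to zero. Then
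\[
V=J(D_xV,D_x\bar V)\ge J(a,D_x\bar V)\quad\text{for every feedback }a.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:lift} and \eqref{eq:interp}, $|D_1v_N-D_xV|\le o(1)R$. Fix $(t,x,m)$ and choose initial configurations $\bx$ as in the preceding proof.

Take any scenario with $a=D_xV$. Keep $X$ and transfer the crowd to size $N$ by Lemma \ref{lem:transfer}. In \eqref{eq:id}, the term $\E\int|a-D_1v_N|^2\rd r$ tends to zero, and the last square can be dropped. So $v_N(t,\bx)$ is at most the payoff of the scenario plus $o(1)$. Hence $V\le J(D_xV,D_x\bar V)$.

Now let $a$ be any feedback. Give the $N$ competitors the drifts $\alpha^k-\psi p^k$, and at first give $X^1$ no drift. Transfer the competitors to an infinite crowd with distribution $m'_r$ starting from $m$. Change the measure by Girsanov's theorem for $W^1$, so that $X^1$ has drift $a(r,X^1_r,m'_r)$. The transfer is pathwise, so its estimates hold under the new measure too. This is a scenario for $a$. The last square in \eqref{eq:id} vanishes, so its payoff is at most $v_N(t,\bx)+o(1)$. Hence $J(a,D_x\bar V)\le V$.
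\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mfg}]
\emph{Existence and convergence.} By uniqueness, the solution of the Nash system is invariant under relabelling of the insurers. Let $U_n$ be the function $\hat v$ of Lemma \ref{lem:lift} for $v=u^1$. Then $U_n\in\cK_C$, and $u^1$ approximates $(U_n,U_n)$ with accuracy $CN^{-\kappa/3}$. For the strategies, this follows from Lemma \ref{lem:lift} applied to $u^k$ and from $\dd(m^1_\bx,m^k_\bx)\le|x_1-x_k|/N$.

Lemma \ref{lem:comp} gives $|U_n-U_{n'}|\le CN^{-\gamma}R$ for $n'\ge n$. So $U_n$ converges at this rate to some $U\in\cK_C$. Lemma \ref{lem:lift} and \eqref{eq:interp} give both estimates of the theorem. By Lemma \ref{lem:verify}, $U$ is an equilibrium.

\emph{Uniqueness.} Let $V\in\cK$ be an equilibrium, extended constantly in time outside $[0,T]$. For $k\ge2$, let $V^k$ be the convolution of
\[
V\Big(t,x_k,\frac1{N-1}\sum_{l\ne1,k}\delta_{x_l}\Big)
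\]
with a symmetric product mollifier in $(t,\bx)$ at scale $1/N$. These functions do not depend on $x_1$. They satisfy $|D_kV^k|\le C$, $D_k^2V^k\le C\,\mathrm{Id}$, and $N|D_jV^k|\le C$ for $j\ne k$.

Let $v_N$ be the maximal smooth solution of \eqref{eq:hjbi} with $\alpha^k=D_kV^k$. Differentiation gives $(\partial_t+\cL^1)D_1v_N=-D_1F^1$, so $|D_1v_N|\le C_0(1+T)$. Apply Proposition \ref{prop:key} to $(v_N,V^2,\dots,V^n)$ with $\mathcal I=\{1\}$. It shows that $v_N$ exists on $[0,T]$ and is $C$-regular.

The sets $\{R\le r\}$ are compact, and the functions $\hat v_N$ lie in $\cK^0_C$. By the Arzel\`a--Ascoli theorem, there is $\tilde V\in\cK^0_C$ with $\sup|\hat v_N-\tilde V|/R\to0$ along a subsequence. Thus $v_N$ approximates $(\tilde V,V)$ with accuracy tending to zero. Lemma \ref{lem:verify} gives $\tilde V=\max_aJ(a,D_xV)$, which equals $V$ because $V$ is an equilibrium. Lemma \ref{lem:comp}, applied to $v_N$ and $u^1$, now gives $V=U$.
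\end{proof}

\section{\bf Proof of Theorem \ref{thm:lln}}\label{app:C}

The drift in \eqref{eq:fp} is only known to be H\"older in $\mu$, so uniqueness again requires integration by parts. Fix a continuous path of $W^0$. Let $\mu,\mu'$ be weak solutions, possibly with different initial values. Each is the flow of laws of a diffusion with bounded drift. Lemma \ref{lem:fisher} with $n=1$ and $\sigma=0$ gives
\[
\int_t^s|D\mu_r|(\R^d)\,\rd r\le C\sqrt{s-t}.
\]
Here we have mollified the drift, used lower semicontinuity of the total variation, and integrated over the position at time $t$.

Let $f$ be smooth and $1$-Lipschitz. Let $f_r$ solve the backward Kolmogorov equation with drift $D_x\tilde U(r,\cdot,\mu'_r)$ and $f_s=f$. This drift is bounded and uniformly H\"older in space, so the Schauder estimates give $|Df_r|\le C$ and $|D^2f_r|\le C(s-r)^{-1/2}$. With $w_r=\tilde U(r,\cdot,\mu_r)-\tilde U(r,\cdot,\mu'_r)$,
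\[
\int f\,\rd(\mu_s-\mu'_s)=\int f_t\,\rd(\mu_t-\mu'_t)+\int_t^s\!\!\int Df_r\cdot Dw_r\,\rd\mu_r\,\rd r .
\]
Integrate by parts and use $|w_r|\le C\dd(\mu_r,\mu'_r)$. This gives
\[
\dd(\mu_s,\mu'_s)\le C\dd(\mu_t,\mu'_t)+C\sqrt{s-t}\sup_{t\le r\le s}\dd(\mu_r,\mu'_r).
\]
Iterating over short intervals, we obtain
\begin{equation}\label{eq:stab}
\sup_{s\le T}\dd(\mu_s,\mu'_s)\le C\dd(\mu_0,\mu'_0).
\end{equation}

Let $\mu^n_s$ be the empirical measure of the points $X^k_s-\sigma W^0_s$. The drifts and the initial second moments are bounded. Hence these flows are tight for uniform convergence in $\dd$, and their limits take values in $\mathcal P_2$. For a smooth compactly supported test function, the martingale term in It\^o's formula for $\mu^n$ has variance $O(1/n)$. The drift term converges by Theorem \ref{thm:mfg} and the continuity of $D_xU$. So every limit in law of $(W^0,\mu^n)$ solves \eqref{eq:fp}, which proves existence. By \eqref{eq:stab} the limit is a uniquely determined function of $W^0$. The convergence therefore holds in probability. \qed

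\section{\bf Proof of Proposition \ref{prop:herd}}\label{app:D}

Suppose that such a sequence exists. The constants in Lemma \ref{lem:lift} require only an upper bound on $\psi$. By compactness and \eqref{eq:interp}, there is $U\in\cK^0_C$ such that, along a subsequence,
\[
|u^i-U(t,x_i,m^i_\bx)|+|D_iu^i-D_xU(t,x_i,m^i_\bx)|\le o(1)R(x_i,m^i_\bx).
\]
Appendix \ref{app:C} uses nothing more about $U$. Start all insurers at $y\in\R$. Their empirical flow converges to the solution $m^y$ of \eqref{eq:fp} with $m_0=\delta_y$. This remains true if insurer $1$ switches to any bounded Borel feedback $a(r,X^1_r)$. Put $\xi(y)=\int g\,\rd m^y_T$. The Nash system is invariant under $\bx\mapsto-\bx$, so $\xi(0)=0$. By \eqref{eq:stab}, $|\xi(y)|\le C|y|$.

The ambiguity term in \eqref{eq:hjbi} is $O(\psi_n)$. Apply It\^o's formula to $u^1$ under the deviation $a$, and pass to the limit:
\[
U(0,y,\delta_y)=\E\Big[\theta\xi(y)g(X^1_T)-\frac12\int_0^T|a|^2\rd r+\frac12\int_0^T|a-D_xU(r,X^1_r,m^y_r)|^2\rd r\Big].
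\]
Thus the feedback $D_xU(r,\cdot,m^y_r)$ maximizes $\E[\theta\xi(y)g(X^1_T)-\frac12\int_0^T|a|^2\rd r]$, and under it $X^1_T$ has law $m^y_T$. By the Gibbs variational principle, the unique optimal path law in this problem has density proportional to $e^{\theta\xi(y)g(X^1_T)}$ with respect to Wiener measure. It is attained by the bounded Hopf--Cole feedback. Therefore
\[
\xi(y)=\frac{\E\big[g(y+W^1_T)\,e^{\theta\xi(y)g(y+W^1_T)}\big]}{\E\big[e^{\theta\xi(y)g(y+W^1_T)}\big]}
=\theta\,\E[g(W^1_T)^2]\,\xi(y)+y\,\E[g'(W^1_T)]+O(y^2).
\]
By the choice of $\theta$, the terms in $\xi(y)$ cancel. Dividing by $y$ and letting $y\to0$ gives $\E[g'(W^1_T)]=0$, which contradicts $g'>0$. \qed

\end{document}
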